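# Joint Robust Estimation of Sparse Spiked Covariance Matrices: A Staircase of Sample Sizes with Matching Low-Degree Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-class Mahalanobis detectors often estimate the class covariance matrices jointly, in the hope that a shared sparsity pattern makes up for small and contaminated samples. We study how much a polynomial-time estimator can gain in this way. Each of $K$ classes has $n$ rows in dimension $q$, and its covariance is the identity plus a spike on a common unknown set of $s$ variables. The clean rows are centered and satisfy mild tail conditions. An adaptive adversary replaces a small constant fraction of each class. For one class, known efficient estimators need about $s^2$ rows. We give a convex joint estimator that attains a small constant error, averaged over classes, when

$$n\gtrsim s^{1+1/p}+s^2K^{-1/(2p)}$$

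for a fixed integer $p\ge1$, up to logarithmic factors. Optimizing over $p$ gives a staircase with infinitely many steps. For $q\ge s^2$, we prove a lower bound against low-degree polynomial tests that matches every step in the exponent. The matching instances have non-Gaussian clean rows. For Gaussian clean rows, our bounds on the exponent of $K$ agree within a factor of two. The upper bound extends to sparse means and to Gaussian covariance matrices with a shared off-diagonal pattern.

## 1. Introduction

A common way to detect generated text, hallucinations and adversarial inputs is to compare a deep representation with several reference classes through Mahalanobis distances [1, 2]. The representations are high-dimensional, each class has limited data, and the reference data may be contaminated. Zhang, Hu, Peng and Tian [1] therefore combine the minimum covariance determinant (MCD) with a penalty, adapted from [3], that encourages a common sparsity pattern. They prove breakdown bounds for the global minimizer and stationarity results for their algorithms. They leave high-dimensional and non-Gaussian estimation open, and their theory does not quantify the benefit of estimating the classes together.

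For a single class, the main obstacle is computational. A parameter with $s$ nonzero coordinates can be estimated robustly from about $s\ln q$ rows by exhaustive search. Known polynomial-time methods use about $s^2\ln q$ rows [4, 5]. Statistical query lower bounds and reductions from planted clique and its variants indicate that the square cannot be avoided when $q\ge s^2$ [6–8].

Work on several classes has mainly addressed statistical efficiency. Group penalties share the cost of variable selection across tasks [9]. Robust covariance estimates have been inserted into joint graphical estimators [10], and minimax rates are available when whole tasks are contaminated [11]. To our knowledge, it was not known whether a shared support allows fewer than $s^2$ rows per class in polynomial time when every class is contaminated.

We show that it does. Write $n=s^\alpha$ and $K=s^\beta$, and define

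$$\alpha^*(\beta)=\min_{p=1,2,\dots}\ \max\Big\{1+\frac1p,\ 2-\frac{\beta}{2p}\Big\}.\tag{1}$$

The first pieces of this function are as follows.

| $\beta$ | $[0,2]$ | $[2,3]$ | $[3,4]$ | $[4,16/3]$ | $[16/3,6]$ |
|---|---|---|---|---|---|
| $\alpha^*(\beta)$ | $2-\beta/4$ | $3/2$ | $2-\beta/6$ | $4/3$ | $2-\beta/8$ |

For the spiked model of Section 2, with a small constant contamination level and $s^2\le q\le s^{O(1)}$, our contributions are the following.

1. We introduce a convex joint penalty that gives a small constant average error in polynomial time whenever $\alpha>\alpha^*(\beta)$. Normality is not required. The same penalty handles sparse means and shared off-diagonal patterns.
2. We show that for $1<\alpha<\alpha^*(\beta)$, an adaptive adversary can hide the spikes from all polynomial tests of degree $s^{c}$, for some $c>0$. These instances are not Gaussian.
3. We prove a weaker lower bound for Gaussian clean rows. At $n=s^{1+\eta}$, low-degree tests still need $s^{\Omega(1/\eta)}$ classes as $\eta\to0$. Without contamination, $s$ classes suffice.

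Several ideas come from earlier work. Reweighting rows under a certified bound on sparse eigenvalues follows [4], and the role of such certificates in adversarial sparse PCA was developed in [12]. Our moment bound is a sum-of-squares version of the exchangeable-pairs argument of [13]. The lower bound uses the low-degree framework [14], and hiding a signal by matching moments is familiar from [7, 12]. The new ingredients are a certificate that improves with the number of classes, and a construction that hides a spike by preserving power sums of the sample spectrum.

Section 2 states the models. Sections 3 and 4 present the estimators and their computation. Section 5 gives the theoretical results, and Section 6 concludes. All proofs are in the appendix.

## 2. Detection framework and contamination model

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The principal submatrix of $A$ on a set $T$ is $A_{TT}$. The set $S\subset\{1,\dots,q\}$ is unknown and has known size $s\ge2$. The tail parameter satisfies $R\ge5$.

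**Definition 2.1 (Joint casewise contamination).** For $k=1,\dots,K$, the clean rows $z_{k1},\dots,z_{kn}$ are drawn from $P_k$, all independently. An adversary who knows the distributions and the rows replaces at most $\varepsilon n$ rows in each class. The observed rows are denoted by $y_{ki}$.

This is the replacement mechanism used for the casewise breakdown point in [1].

### 2.1. Shared sparse spikes

**Model A.** Each $P_k$ is centered with covariance $\Sigma_k=I+V_k$, where $V_k\succeq0$ is supported on $S\times S$ and $\operatorname{tr}V_k\le1$. For $z\sim P_k$ and every coordinate $a$,

$$\mathbb E e^{|z_a|/R}\le2,\qquad \mathbb E(z^\top V_kz)^2\le16.$$

The Gaussian law $N(0,\Sigma_k)$ satisfies both conditions. We use the loss

$$\mathcal L=\frac1K\sum_{k=1}^K\|\widehat\Sigma_k-\Sigma_k\|_F^2 .$$

If $\widehat\Sigma_k\succeq I$, the scores $z^\top\widehat\Sigma_k^{-1}z$ and $z^\top\Sigma_k^{-1}z$ agree within a factor $1+\|\widehat\Sigma_k-\Sigma_k\|_F$ at every test point. A small loss therefore gives uniformly accurate scores for most classes.

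### 2.2. Shared sparse moments

**Model B.** Each $P_k$ has mean $\theta_k$ supported on $S$ and covariance at most $2I$. Moreover, $\mathbb E e^{|z_a-\theta_{ka}|/R}\le2$ for every $a$.

This model includes the sparsity structure of [1]. Suppose that $z\sim N(0,\Sigma_k)$ with $\Sigma_k\preceq I$, and that the nonzero off-diagonal entries of all $\Sigma_k$ lie in a common set of $s$ pairs. Since $\operatorname{Var}(z^\top Az)\le2\|A\|_F^2$ for symmetric $A$, the vector $(z_az_b)_{a<b}$ follows Model B with an absolute constant $R$. Its mean is the off-diagonal part of $\Sigma_k$.

## 3. Multi-class robust estimation

### 3.1. A joint spectral penalty

Let $\Omega=\{x\in\{0,1\}^q:\sum_ax_a=s\}$ and $X=\operatorname{diag}(x)$. Fix an integer $p\ge1$. A *pseudo-expectation* is a linear functional $\widetilde{\mathbb E}$ on the polynomial functions of degree at most $8p$ on $\Omega$, such that $\widetilde{\mathbb E}1=1$ and $\widetilde{\mathbb E}g^2\ge0$ whenever $\deg g\le4p$. For symmetric matrices $\Delta=(\Delta_1,\dots,\Delta_K)$, define

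$$\mathbf P_p(\Delta)=\max_{\widetilde{\mathbb E}}\Big\{\frac1K\sum_{k=1}^K\widetilde{\mathbb E}\operatorname{tr}(X\Delta_kX)^{2p}\Big\}^{1/(2p)}.$$

The classes are coupled because one pseudo-expectation must serve all of them.

**Proposition 3.1.** The function $\mathbf P_p^{2p}$ is convex. For every set $T$ of at most $s$ coordinates,

$$\frac1K\sum_k\|(\Delta_k)_{TT}\|\le\mathbf P_p(\Delta).\tag{2}$$

### 3.2. Joint casewise estimators

Call the weights $w_{ki}\in[0,1]$ *admissible* if $\sum_iw_{ki}\ge(1-\varepsilon)n$ for each $k$. They relax the subset indicators of the MCD.

For Model A, choose $\gamma\in(0,1]$. Minimize $\sum_k\|U_k\|_F^2$ over admissible weights, symmetric $\Delta_k$, and $U_k\succeq0$ with $\operatorname{tr}U_k\le1$, subject to

$$\frac1n\sum_iw_{ki}y_{ki}y_{ki}^\top\preceq I+U_k+\Delta_k\quad(1\le k\le K),\qquad\mathbf P_p(\Delta)\le\gamma.\tag{3}$$

The estimator is $\widehat\Sigma_k=I+\widehat U_k$.

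For Model B, find admissible weights, symmetric $\Delta_k$, and $u_{kij}\in[0,1]$ with $u_{kij}\ge w_{ki}+w_{kj}-1$, such that

$$\frac1{2n^2}\sum_{i,j}u_{kij}(y_{ki}-y_{kj})(y_{ki}-y_{kj})^\top\preceq2I+\Delta_k\quad(1\le k\le K),\qquad\mathbf P_p(\Delta)\le1.\tag{4}$$

Let $m_k$ be the mean of the rows in $H_k=\{i:w_{ki}\ge3/4\}$. Let $\widehat S$ contain the $s$ coordinates with the largest $\sum_km_{ka}^2$. The estimator $\widehat\theta_k$ equals $m_k$ on $\widehat S$ and is zero elsewhere.

## 4. Optimization algorithms

The pseudo-expectations form a compact semidefinite feasible set with $q^{O(p)}$ variables. The uniform distribution on $\Omega$ is an explicit relative interior point. Hence one semidefinite program evaluates $\mathbf P_p$. For each fixed $\widetilde{\mathbb E}$, the averaged trace is convex in $\Delta$ (Appendix A.1). Its gradient at a maximizing $\widetilde{\mathbb E}$ therefore separates any point that violates the penalty constraint.

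The other constraints in (3) and (4) are linear or semidefinite, and the feasible sets are bounded. For fixed $p$, the ellipsoid method solves both programs in time polynomial in the input length and the number of bits of accuracy. The error bounds below are stable under small violations of feasibility and optimality, so we state them for exact solutions.

## 5. Theoretical properties

### 5.1. Finite-sample guarantees

Let $\delta\in(0,1)$ and $\Lambda=\ln(8qnK/\delta)$. With $C_p$ a sufficiently large constant depending only on $p$, our sample size condition is

$$n\ge C_pR^4\Lambda^6\gamma^{-2}\big(s^{1+1/p}+s^2K^{-1/(2p)}\big).\tag{5}$$

**Theorem 5.1 (Joint certificate).** Suppose that each $P_k$ has second-moment matrix $C_k\preceq2I$ and satisfies $\mathbb Ee^{|z_a|/R}\le2$ for all $a$. Under (5), with probability at least $1-\delta/2$, there are symmetric matrices $\Delta_k^*$ such that

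$$\frac1n\sum_iz_{ki}z_{ki}^\top\preceq C_k+\Delta_k^*\quad\text{for all }k,\qquad\mathbf P_p(\Delta^*)\le\gamma.$$

The first term in (5) makes the expected $2p$-th trace of the sampling noise small on a support. The second term controls its fluctuation over all supports, which decreases when classes are averaged.

**Theorem 5.2 (Spiked covariance matrices).** Under Model A, $0<\varepsilon<1/2$ and (5), the estimator (3) satisfies

$$\mathcal L\le12\sqrt\varepsilon+4\gamma$$

with probability at least $1-\delta$, for every adversary.

**Theorem 5.3 (Sparse moments).** Under Model B, $\varepsilon\le1/20$ and (5) with $\gamma=1$, the estimator (4) satisfies

$$\frac1K\sum_k|\widehat\theta_k-\theta_k|^2\le C\Big(\varepsilon+\frac{R^2s\Lambda}{n}\Big)$$

with probability at least $1-\delta$, for every adversary. The constant $C$ is absolute.

Neither theorem requires the nonzero parameters of different classes to be similar. Only their support is shared.

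### 5.2. Low-degree lower bounds

Let $\mathbb Q_0$ be the law under which all $Knq$ observed entries are independent standard Gaussians. It is an uncontaminated instance of Model A with $V_k=0$.

**Definition 5.1 (Hidden spikes).** A sequence of laws $\mathbb Q_s$ for the observed data *hides the spikes* if the following statements hold as $s\to\infty$.

1. There is a random instance of Model A, with $R=5$, $V_k=v_kv_k^\top$ and $|v_k|=1$, for which data from $\mathbb Q_s$ can be coupled to be an $\varepsilon$-contaminated sample with probability $1-o(1)$.
2. For some $c>0$, uniformly over polynomials $f$ of degree at most $s^c$ in the observed entries,
$$|\mathbb E_{\mathbb Q_s}f-\mathbb E_{\mathbb Q_0}f|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q_0}f}.$$

**Theorem 5.4 (Lower bounds).** Fix $\varepsilon\in(0,1/2)$, $\alpha\in(1,2)$ and $\beta\ge0$. Let $n=\lceil s^\alpha\rceil$, $K=\lceil s^\beta\rceil$, $q\ge s^2$ and $p=\lceil1/(\alpha-1)\rceil$.

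(i) If $\beta<2p(2-\alpha)$, some sequence $\mathbb Q_s$ hides the spikes.

(ii) If $\beta<(p+1)(2-\alpha)$, this holds with Gaussian clean distributions $P_k=N(0,I+v_kv_k^\top)$.

The theorem is an unconditional statement about polynomial tests. Such statements are standard evidence of computational hardness [14], but they do not exclude every polynomial-time algorithm.

**Corollary 5.5 (The staircase).** Fix $0<\varepsilon\le10^{-4}$, $R\ge5$, $\alpha>1$ and $\beta\ge0$. Let $n=\lceil s^\alpha\rceil$, $K=\lceil s^\beta\rceil$ and $s^2\le q\le s^{O(1)}$.

- If $\alpha>\alpha^*(\beta)$, a polynomial-time estimator achieves $\mathcal L<1/4$ with probability $1-o(1)$, uniformly over Model A and over adversaries.
- If $\alpha<\alpha^*(\beta)$, any estimator with this guarantee distinguishes $\mathbb Q_0$ from a sequence that hides the spikes.

For example, raising the number of classes from $s^2$ to $s^3$ does not change the threshold $n=s^{3/2}$. No polynomial number of classes brings the exponent down to one. Two benchmarks, obtained by standard arguments, show the separate roles of computation and contamination.

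**Proposition 5.6 (Benchmarks).** In Model A, each statement holds with probability at least $1-\delta$, for an absolute constant $C$.

(a) Suppose that $V_k=v_kv_k^\top$ with $|v_k|=1$, and $n\ge C\varepsilon^{-2}(s\ln q+\Lambda)$. Exhaustive search within each class gives unit vectors with $(\widehat v_k^\top v_k)^2\ge1-8\sqrt\varepsilon$.

(b) Suppose that $\varepsilon=0$ and $n\ge CR^4\Lambda^6\gamma^{-2}(s+s^2/K)$. A polynomial-time estimator achieves $\mathcal L\le C\gamma$.

## 6. Conclusion

This paper showed that a shared support lets polynomial-time robust estimators use fewer than $s^2$ rows per class. In Model A, the trade-off (1) was matched at every step by a low-degree lower bound. Three questions remain open: the exact threshold for Gaussian clean rows, a matching lower bound for Model B, and the threshold when the outliers are independent of the clean sample. We have not optimized the dependence on $\varepsilon$ or the running time, whose exponent grows with $p$.

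## Appendix A. Proofs for results

### A.1. Proof of Proposition 3.1

**Lemma A.1.** Let $g(u,v)=\sum_lg_lu^lv^{2m-l}$ be a nonnegative binary form. For symmetric matrices $A,M,M'$, the expression $\sum_lg_l\operatorname{tr}(AM^lAM'^{\,2m-l})$ is a sum of squares of polynomials of degree $m+1$ in their entries.

*Proof.* Write $g=f_1^2+f_2^2$ with real forms of degree $m$. Left multiplication by $M$ and right multiplication by $M'$ are commuting self-adjoint operators $\mathsf L,\mathsf R$ for the Frobenius inner product. The expression equals $\|f_1(\mathsf L,\mathsf R)A\|_F^2+\|f_2(\mathsf L,\mathsf R)A\|_F^2$. ∎

Put $h_j(u,v)=\sum_{l=0}^{2j-2}u^lv^{2j-2-l}$. This is the average of the convex function $(2j-1)t^{2j-2}$ between $u$ and $v$. Hence

$$0\le h_j(u,v)\le\tfrac{2j-1}2\big(u^{2j-2}+v^{2j-2}\big).\tag{6}$$

The second derivative of $\operatorname{tr}M^{2p}$ in direction $A$ is $2p\sum_{l=0}^{2p-2}\operatorname{tr}(AM^lAM^{2p-2-l})$. By (6) and Lemma A.1, it is a sum of squares. Substituting $M=X\Delta_kX$ and $A=X\Delta_k'X$ shows that $\widetilde{\mathbb E}\operatorname{tr}(X\Delta_kX)^{2p}$ is convex in $\Delta_k$. A maximum of convex functions is convex.

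Evaluation at the indicator of an $s$-set containing $T$ is a pseudo-expectation. Thus $K^{-1}\sum_k\|(\Delta_k)_{TT}\|^{2p}\le\mathbf P_p(\Delta)^{2p}$, and Jensen's inequality gives (2). ∎

### A.2. Proof of Theorem 5.1

First, we truncate. Put $L=R^2\Lambda^2$ and $\phi=z\mathbf 1\{\max_az_a^2\le L\}$. With probability at least $1-\delta/4$, no sampled row is changed. Also $\bar C_k=\mathbb E\phi\phi^\top\preceq C_k$. It therefore suffices to bound the penalty of

$$\Delta_k^*=\frac1n\sum_i\phi_{ki}\phi_{ki}^\top-\bar C_k.$$

Second, we bound the expectation. Fix a class and a nonrandom $\widetilde{\mathbb E}$, and drop the index $k$. Let $M=X\Delta^*X$, with the convention $M^0=X$, and put $\mu_j=\mathbb E\widetilde{\mathbb E}\operatorname{tr}M^j$. Then $\mu_0=s$.

Let $M_i$ be obtained by replacing $\phi_i$ with an independent copy $\phi_i'$, and put $A_i=M-M_i$. The conditional expectation of $\sum_iA_i$ given the original sample is $M$. By exchangeability, for $1\le j\le p$,

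$$\mu_{2j}=\frac12\sum_i\mathbb E\widetilde{\mathbb E}\operatorname{tr}\big[A_i(M^{2j-1}-M_i^{2j-1})\big].$$

Expand $M^{2j-1}-M_i^{2j-1}=\sum_lM^lA_iM_i^{2j-2-l}$, and apply Lemma A.1 to the difference in the upper bound of (6). Using exchangeability again, with $W=M^{j-1}$,

$$\mu_{2j}\le\frac{2j-1}2\sum_i\mathbb E\widetilde{\mathbb E}\|A_iW\|_F^2.$$

In each of the following inequalities, the difference of the two sides is a sum of squares on $\Omega$ of polynomials of degree at most $4p$:

$$\|A_iW\|_F^2\le\frac2{n^2}\big(|X\phi_i|^2|W\phi_i|^2+|X\phi_i'|^2|W\phi_i'|^2\big)\le\frac{2sL}{n^2}\big(|W\phi_i|^2+|W\phi_i'|^2\big).$$

The first is the parallelogram law, together with $WX=W$. The second uses $sL-|X\phi|^2=\sum_a(L-\phi_a^2)x_a^2$.

Sum over $i$ and integrate out the copies. The sum of the last brackets becomes $n\operatorname{tr}[W(M+2\bar C)W]$. Both $\operatorname{tr}[W(2I-\bar C)W]$ and $\|MW-W\|_F^2$ are sums of squares. With $t=(2j-1)sL/n$, we obtain

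$$\mu_{2j}\le t(\mu_{2j-1}+4\mu_{2j-2})\le t\big(\tfrac12\mu_{2j}+\tfrac92\mu_{2j-2}\big).$$

Condition (5) gives $t\le1$, so $\mu_{2j}\le9t\mu_{2j-2}$. Consequently, for every $\widetilde{\mathbb E}$,

$$\widetilde{\mathbb E}\big[\mathbb E\operatorname{tr}(X\Delta_k^*X)^{2p}\big]\le s\,(18p\,sL/n)^p.\tag{7}$$

Third, we bound the fluctuation. For $\mathbf a=(a_1,\dots,a_{2p})$, let $\Pi_{k\mathbf a}=\prod_{l=1}^{2p}(\Delta_k^*)_{a_la_{l+1}}$, where $a_{2p+1}=a_1$. On $\Omega$,

$$\operatorname{tr}(X\Delta_k^*X)^{2p}=\sum_{\mathbf a}\Pi_{k\mathbf a}\,x_{a_1}\cdots x_{a_{2p}}.$$

Each monomial equals its own square. The pseudo-expectations of these monomials are therefore nonnegative, and they sum to $s^{2p}$.

Hoeffding's and Hölder's inequalities give $\|\Pi_{k\mathbf a}\|_{L^\Lambda}\le(CpL^2\Lambda/n)^p$. The classes are independent, so the Marcinkiewicz–Zygmund inequality gives

$$\Big\|\frac1K\sum_k(\Pi_{k\mathbf a}-\mathbb E\Pi_{k\mathbf a})\Big\|_{L^\Lambda}\le C\sqrt{\Lambda/K}\,(CpL^2\Lambda/n)^p.$$

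By Markov's inequality, all $q^{2p}$ averages are within $e^{2p+1}$ times this bound, with probability at least $1-\delta/4$. On that event, (7) yields

$$\mathbf P_p(\Delta^*)^{2p}\le s\Big(\frac{18p\,sL}n\Big)^p+C_p'\sqrt{\frac\Lambda K}\Big(\frac{s^2L^2\Lambda}n\Big)^p.$$

This is at most $\gamma^{2p}$ under (5). ∎

### A.3. Proof of Theorem 5.2

Work on the event of Theorem 5.1. The indicators of the unaltered rows, together with $U_k=V_k$ and $\Delta=\Delta^*$, are feasible in (3). Hence $\sum_k\|\widehat U_k\|_F^2\le\sum_k\|V_k\|_F^2$.

Let $g_{ki}=z_{ki}^\top V_kz_{ki}\ge0$ and $t=\varepsilon^{-1/2}$. Then $\mathbb Eg_{ki}=\operatorname{tr}V_k+\|V_k\|_F^2$, and $\mathbb E(g_{ki}-t)_+\le\mathbb Eg_{ki}^2/(4t)\le4/t$.

By the lower-tail inequality for nonnegative variables, the average of $\min(g_{ki},t)$ over $i$ falls more than $\gamma$ below its mean with probability at most $e^{-n\gamma^2/32}$. Under (5), this happens for some class with probability at most $\delta/2$.

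Replacement and reweighting together remove weight at most $2\varepsilon n$ from the clean rows of a class. Therefore

$$\frac1n\sum_i\widehat w_{ki}\,y_{ki}^\top V_ky_{ki}\ge\operatorname{tr}V_k+\|V_k\|_F^2-\frac4t-2\varepsilon t-\gamma.$$

By (3), the left side is at most $\operatorname{tr}V_k+\langle\widehat U_k,V_k\rangle+\|(\widehat\Delta_k)_{SS}\|$. Averaging over $k$ and applying (2),

$$\mathcal L\le\frac2K\sum_k\big(\|V_k\|_F^2-\langle\widehat U_k,V_k\rangle\big)\le12\sqrt\varepsilon+4\gamma.\qquad∎$$

### A.4. Proof of Theorem 5.3

Apply Theorem 5.1 to the vectors $z_{ki}-\theta_k$. The empirical covariance of the clean rows of class $k$ is then at most $2I+\Delta_k^*$. Thus (4) is feasible, with the indicators of unaltered rows and unaltered pairs.

For any feasible solution, $|H_k|\ge(1-4\varepsilon)n$, and $u_{kij}\ge1/2$ on $H_k\times H_k$. The empirical covariance of the rows in $H_k$ is therefore at most $4(2I+\Delta_k)$.

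By Cauchy–Schwarz, deleting a fraction $\eta$ of a sample moves its mean in any direction by at most $\sqrt{\eta/(1-\eta)}$ standard deviations. The clean sample and $H_k$ share at least $(1-5\varepsilon)n$ rows. Let $\bar z_k$ be the clean sample mean. For every set $T$,

$$|(m_k-\bar z_k)_T|^2\le C\varepsilon\big(1+\|(\Delta_k)_{TT}\|+\|(\Delta_k^*)_{TT}\|\big).$$

Bernstein's inequality gives $\max_{k,a}|\bar z_{ka}-\theta_{ka}|\le CR\sqrt{\Lambda/n}$ with probability at least $1-\delta/2$. Write $\|m\|_T^2=K^{-1}\sum_k|(m_k)_T|^2$. By (2),

$$\|m-\theta\|_T^2\le r^2:=C(\varepsilon+R^2s\Lambda/n)\qquad\text{whenever }|T|\le s.$$

The choice of $\widehat S$ implies $\|m\|_{S\setminus\widehat S}\le\|m\|_{\widehat S\setminus S}\le r$. Hence $\|\theta\|_{S\setminus\widehat S}\le2r$, and the average squared error is at most $5r^2$. ∎

### A.5. Lemmas for Theorem 5.4

From here through Appendix A.7, constants may depend on $\alpha,\beta,\varepsilon$, and $s$ is sufficiently large. Let $n\le N=O(n)$ and $\tau=\sqrt{N/s}$. Put $D=\lfloor s^c\rfloor$ for a sufficiently small constant $c>0$.

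The *normalized spectrum* of an $N\times s$ matrix $Y$ is the spectrum of $\tau(Y^\top Y/N-I)$. Let $G$ be a standard Gaussian $N\times s$ matrix with normalized spectrum $\lambda$, and write $\pi_j(\lambda)=\sum_i\lambda_i^j$. The norm $\|\cdot\|_r$ is the $L^r$ norm under the law of $G$.

We use the bidiagonal model [15]. Let $\xi_i\sim\chi_{N-i+1}$ for $1\le i\le s$ and $\zeta_i\sim\chi_{s-i}$ for $1\le i<s$, all independent, and put $\zeta_0=0$. Then $\lambda$ is distributed as the spectrum of the symmetric tridiagonal matrix

$$J_{ii}=\frac{\xi_i^2+\zeta_{i-1}^2-N}{\sqrt{Ns}},\qquad J_{i,i+1}=\frac{\xi_i\zeta_i}{\sqrt{Ns}}.\tag{8}$$

If the rows instead have law $N(0,I+vv^\top)$ with $|v|=1$, the same representation holds with $\xi_1$ replaced by $\sqrt2\,\xi_1$ [16].

**Lemma A.2.** There is an event $\mathcal G$, determined by $\lambda$ and of probability at least $1-e^{-s^{1/3}}$, on which $\max_i|\lambda_i|\le3$ and every interval in $[-1,1]$ of length $u\ge1/(2D^2)$ contains at least $u^2s/250$ eigenvalues.

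*Proof.* With the stated probability, every chi variable in (8) is within $s^{1/4}$ of the square root of its degrees of freedom. On this event,

$$J_{ii}=O(\tau^{-1}+s^{-1/4}),\qquad J_{i,i+1}=\sqrt{1-i/s}+O(\tau^{-1}+s^{-1/4}).\tag{9}$$

Thus $\|J\|\le2+o(1)$.

Take $m=\lfloor us/16\rfloor$. For small $c$, the leading $m\times m$ block of $J$ is within $u/4$ in operator norm of the adjacency matrix of a path. The latter has eigenvalues $2\cos(\pi l/(m+1))$, $1\le l\le m$. At least $um/(4\pi)-1$ of them lie in the middle half of the interval. Separating the block from the rest of $J$ is a rank-two perturbation, which changes the count in an interval by at most four. Weyl's inequality gives the claim. ∎

A symmetric polynomial $F(\lambda)$ of degree at most $D<s$ has a unique expression as a polynomial in $\pi_1,\dots,\pi_D$. Let $\partial_jF$ be its derivative with respect to $\pi_j$.

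**Lemma A.3.** For every such $F$, $\ \|\partial_jF\|_2\le D^{3j}\|F\|_2$.

*Proof.* At a fixed $\lambda$, put $g(t)=\sum_jj(\partial_jF)t^{j-1}$, so that $\partial F/\partial\lambda_i=g(\lambda_i)$. Let $\sigma_i$ be the singular values of $G$. On $\mathcal G$,

$$|\nabla_GF|^2=\sum_i\frac{4\sigma_i^2}{Ns}g(\lambda_i)^2\ge\frac1s\sum_ig(\lambda_i)^2.$$

Markov's polynomial inequality states that $\|g'\|_\infty\le D^2\|g\|_\infty$ on $[-1,1]$. Thus $|g|\ge\|g\|_\infty/2$ on an interval of length $1/(2D^2)$. Lemma A.2 then gives $\|g\|_\infty\le64D^2|\nabla_GF|$. Applying Markov's inequality another $j-1$ times,

$$|\partial_jF|\le64D^{2j}|\nabla_GF|\quad\text{on }\mathcal G.$$

As a polynomial in $G$, the function $F$ has degree at most $2D$. Its Hermite expansion gives $\mathbb E|\nabla_GF|^2\le2D\|F\|_2^2$. Gaussian hypercontractivity gives $\|\partial_jF\|_4\le3^D\|\partial_jF\|_2$. For $c<1/3$, Cauchy–Schwarz shows that the complement of $\mathcal G$ contributes at most half of $\|\partial_jF\|_2^2$. Hence

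$$\|\partial_jF\|_2\le128\sqrt D\,D^{2j}\|F\|_2\le D^{3j}\|F\|_2.\qquad∎$$

Given a random normalized spectrum $\lambda'$, let $Y$ have that spectrum and independent Haar left and right singular vectors. Define $\mathbb Q_s$ as follows. Choose $S$ uniformly. In each class, fill the columns in $S$ with the first $n$ rows of an independent copy of $Y$. Fill all other entries with independent standard Gaussians.

**Lemma A.4.** Suppose that $\lambda'$ can be coupled with $\lambda$ so that, for fixed constants $r$ and $C_0\ge1$, almost surely

$$\pi_j(\lambda')=\pi_j(\lambda)\quad(j<r),\qquad|\pi_j(\lambda')-\pi_j(\lambda)|\le(C_0\tau)^j\quad(j\ge r).\tag{10}$$

If $q\ge s^2$ and $\beta<r(2-\alpha)$, then $\mathbb Q_s$ satisfies the second condition of Definition 5.1.

*Proof.* Let $F$ be symmetric of degree $m\le D$. Expand $F(\lambda')-F(\lambda)$ by Taylor's formula in the power sums. Only multi-indices $\kappa$ with $1\le\sum_jj\kappa_j\le m$ occur, and there are fewer than $2^m$ of them. By (10) and repeated use of Lemma A.3,

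$$\mathbb E|F(\lambda')-F(\lambda)|\le(2C_0\tau D^3)^m\|F\|_2.\tag{11}$$

The left side is zero when $m<r$.

Next, let $h$ be a linear combination of Hermite polynomials of total degree exactly $j$, where $1\le j\le D$, that involves only the first $D$ columns. Let $\bar h$ be its average over left and right orthogonal transformations. Then $\mathbb Eh(Y)=\mathbb E\bar h(Y)$ and $\mathbb E\bar h(G)=0$. For odd $j$, we have $\bar h=0$. For $j=2m$, the function $\bar h$ is a symmetric polynomial of degree at most $m$ in the normalized spectrum.

Let $O$ be a Haar $s\times s$ orthogonal matrix, with leading $D\times D$ block $O_0$. The first $D$ columns of $G$ and of $GO$ have cross-covariance $I_N\otimes O_0$. Mehler's formula, in singular bases of $O_0$, gives

$$|\mathbb E_G\,h(G)h(GO)|\le\|O_0\|^{2m}\|h\|_2^2.$$

Group averaging is an orthogonal projection. Moreover,

$$\mathbb E\|O_0\|_F^{2m}\le D^{2m}\,\mathbb EO_{11}^{2m}\le D^{2m}(2m/s)^m.$$

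Therefore $\|\bar h\|_2^2\le(D^3/s)^m\|h\|_2^2$.

Let $\rho$ be the sum of $(\mathbb EH(Y))^2$ over the nonconstant orthonormal Hermite polynomials $H$ of degree at most $D$ in $D$ given columns. By (11), the last bound and duality,

$$\rho\le\sum_{m\ge r}\Big(\frac{4C_0^2D^9N}{s^2}\Big)^m=O\big(s^{9cr-r(2-\alpha)}\big).$$

For small $c$, we have $K\rho\to0$.

Finally, consider a Hermite polynomial in the whole data set that involves exactly $l$ distinct columns, where $1\le l\le D$. Its conditional mean given $S$ vanishes unless these columns all lie in $S$. That event has probability at most $(s/q)^l$. On it, the mean factors over classes and does not depend on $S$. The sum of all nonconstant squared Hermite coefficients of degree at most $D$ is thus at most

$$\sum_{l=1}^D\binom ql\Big(\frac sq\Big)^{2l}\big\{(1+\rho)^K-1\big\}\le e\,(e^{K\rho}-1)=o(1).$$

Cauchy–Schwarz completes the proof. ∎

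### A.6. Proof of Theorem 5.4(i)

Take $N=\lceil8n/\varepsilon\rceil$. The definition of $p$ gives $p\ge2$, $\ \tau^{2p}\ge s$ and $\tau^{2p-2}=o(s)$.

First, we construct the spectrum. Off $\mathcal G$, put $\lambda'=\lambda$. On $\mathcal G$, proceed as follows. Fix $2p-1$ disjoint closed intervals of positive length in $[-1,1]$. By Lemma A.2, we can select a group of $g=\lfloor c_1s\rfloor$ eigenvalues in each, where $c_1>0$ is a constant small enough to leave half of the eigenvalues unused.

Choose a fixed integer $m_0$ such that $\eta=m_0^{-1/(2p-1)}\le\varepsilon/8$. Replace one unused eigenvalue by $\tau$, and $m_0$ others by $-\eta\tau$. The new values contribute zero in total to $\pi_{2p-1}$. Each of $\pi_1,\dots,\pi_{2p-1}$ therefore changes by $O(\tau^{2p-2})=o(s)$.

We cancel these changes by translating group $l$ by an amount $t_l$. At $t=0$, the Jacobian determinant of the map $t\mapsto(\pi_1,\dots,\pi_{2p-1})/g$ is $(2p-1)!$ times an average of Vandermonde determinants with one node in each interval. These determinants have a common sign and are bounded away from zero. The first and second derivatives of the map are uniformly bounded for $|t|\le1$. By the inverse function theorem, every change of size $o(1)$ is attained by some $t=o(1)$.

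Let $\lambda'$ be the resulting spectrum. Its first $2p-1$ power sums equal those of $\lambda$. For $j\ge2p$, since $s\le\tau^j$,

$$|\pi_j(\lambda')-\pi_j(\lambda)|\le2\tau^j+2s\,4^j\le(8\tau)^j.$$

Lemma A.4 applies with $r=2p$.

Second, we construct the clean distribution of a class from its copy of $Y$. On $\mathcal G$,

$$Y^\top Y/N=I+vv^\top+E,\qquad|v|=1,\quad Ev=0,\quad\|E\|\le\varepsilon/8.$$

On the coordinates in $S$, let the clean law be the following mixture.

- With probability $1-\varepsilon/4$, draw a uniform row of $Y$ and multiply it by a uniform sign.
- With probability $\varepsilon/4$, draw from $N\big(0,\,I+vv^\top-(4/\varepsilon-1)E\big)$.

The last covariance matrix is positive definite. The remaining coordinates are independent standard Gaussians. This law is centered and has covariance exactly $I+vv^\top$.

We check the tail conditions of Model A. Each column of $Y$ has a uniform direction and length at most $\sqrt{2N}$. The vector $Yv$ has a uniform direction and length $\sqrt{2N}$. Represent each direction as a normalized standard Gaussian vector. For a standard normal $Z$, the variables $Z^4$ and $e^{0.3|Z|}$ have moments of all orders, with means $3$ and less than $1.4$. Hence, outside an event of probability smaller than every power of $1/s$,

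$$\frac1N\sum_i(Yv)_i^4\le13,\qquad\max_a\frac1N\sum_ie^{|Y_{ia}|/5}\le2.$$

The Gaussian component has variance $2$ along $v$ and coordinate variances at most $5/2$, so it satisfies both conditions as well. Since $K$ is polynomial in $s$, all classes follow Model A with probability $1-o(1)$. On the exceptional event, choose any valid instance.

Third, we construct the adversary. Draw $n$ independent rows from the clean law. Mark a row if it comes from the Gaussian component or repeats an earlier row index of $Y$. Given the past, each row is marked with probability at most $\varepsilon/4+n/N\le3\varepsilon/8$. With probability $1-o(1)$, every class has at most $\varepsilon n$ marked rows.

In the marked rows, replace the coordinates in $S$ by distinct, uniformly chosen unused rows of $Y$, with fresh signs. By symmetry, the final row indices form a uniform sample without replacement, independent of $Y$. The law of $Y$ is invariant under signed row permutations. The resulting block is therefore distributed as the first $n$ rows of $Y$, and the data have law $\mathbb Q_s$. ∎

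### A.7. Proof of Theorem 5.4(ii)

Take $N=n$. Since $(\alpha-1)(p-1)<1$ and $\alpha<2$, we have $\tau^p=o(\sqrt n)$ and $\sqrt n=o(s)$. We plant the spike in (8) and restore the first $p$ power sums by a small change of the other variables.

First, we choose the variables to change. Fix disjoint closed intervals $I_1,\dots,I_p\subset(0,1)$ of positive length. For odd $l$, let group $l$ be $(\xi_i)_{i/s\in I_l}$. For even $l$, let it be $(\zeta_i)_{i/s\in I_l}$.

The Euclidean norm of group $l$ is a chi variable with $d_l$ degrees of freedom. Here $d_l\asymp sN$ for odd $l$, and $d_l\asymp s^2$ for even $l$. Write this norm as $\sqrt{d_l}+t_l$. The vector $t$ is independent of $\omega$, which denotes the group directions and all ungrouped variables.

Let $\mathcal B$ be the event that the chi bounds in the proof of Lemma A.2 hold and $\max_l|t_l|\le s^{1/4}$. Its complement has probability at most $e^{-s^{1/3}}$. Fix an $\omega$ that occurs on $\mathcal B$, and consider

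$$\Phi(t)=(\operatorname{tr}J^j)_{1\le j\le p},\qquad|t|\le\sqrt n.$$

Uniformly on this ball, (9) holds with error $o(1)$. Differentiating (8) gives the following estimates for $i/s\in I_l$, with constants $b_l>0$.

- For odd $l$, $\ \partial J_{ii}/\partial t_l=(b_l+o(1))/s$, and the off-diagonal derivatives are $o(1/s)$.
- For even $l$, $\ \partial J_{i,i+1}/\partial t_l=(b_l\sqrt{1-i/s}+o(1))/s$, and the diagonal derivatives are $o(1/s)$.

Now use $\partial_{t_l}\operatorname{tr}J^j=j\operatorname{tr}(J^{j-1}\partial_{t_l}J)$ and count walks on a path. This shows that $\Phi'=\Gamma+o(1)$ uniformly. The entry $\Gamma_{jl}$ is zero when $j$ and $l$ have different parities. Otherwise, with constants $a_j>0$,

$$\Gamma_{jl}=a_jb_l\int_{I_l}(1-u)^{\lfloor j/2\rfloor}\,du.$$

Each parity block is nonsingular, because its determinant is an integral of Vandermonde determinants of one sign against a positive weight. Thus $\Phi$ is uniformly bi-Lipschitz on the ball, and its image contains a ball of radius $\Omega(\sqrt n)$ about $\Phi(0)$.

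Second, we plant the spike. Replacing $\xi_1$ by $\sqrt2\,\xi_1$ changes $J_{11}$ by $O(\tau)$ and $J_{12}$ by $O(1)$. It adds to $\Phi$ a vector $e$ with $|e|=O(\tau^p)$. This vector does not depend on $t$, because a walk of length $p$ cannot visit both index $1$ and a group. On $\mathcal B$, put

$$t'=\Phi^{-1}(\Phi(t)-e),$$

and let $\lambda'$ be the spectrum obtained with $t'$ and $\sqrt2\,\xi_1$. Off $\mathcal B$, put $\lambda'=\lambda$.

The first $p$ power sums are unchanged, and $|t'-t|=O(\tau^p)$. To bound the other power sums, use

$$|\operatorname{tr}A^j-\operatorname{tr}B^j|\le j\max(\|A\|,\|B\|)^{j-1}\|A-B\|_*,$$

where $\|\cdot\|_*$ is the nuclear norm. Moving from $t$ to $t'$ changes $J$ by $O(\tau^p)$ in nuclear norm and keeps $\|J\|\le3$. Planting then changes it by $O(\tau)$ in nuclear norm. Hence (10) holds with $r=p+1$, and Lemma A.4 applies.

Third, we compare densities. Given $\omega$, the map $t\mapsto t'$ is injective, with Jacobian determinant $1+o(1)$. The density of $\chi_d$ at $\sqrt d+u$ lies between $C^{-1}e^{-Cu^2}$ and $C$ for $|u|\le\sqrt d/2$. Therefore, conditionally on $\mathcal B$, the law of $(\omega,t')$ has density at most

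$$C\exp\{C(\sqrt s+\tau^{2p})\}=e^{o(n)}$$

with respect to the unconditional law of $(\omega,t)$. It follows that the conditional law of $\lambda'$ has a density $\psi\le e^{o(n)}$ with respect to the spectral law of a spiked Gaussian sample.

Let $\mathbb P_v$ be the law of $n$ independent rows from $N(0,I+vv^\top)$. Let $\mathbb P_v'$ be this law reweighted by $\psi$ of the normalized spectrum. The average of $\mathbb P_v'$ over uniform unit vectors $v$ is invariant under left and right orthogonal transformations, and it has the required spectral law. It is therefore the law of $Y$ given $\mathcal B$.

Finally, we couple $\mathbb P_v'$ with $\mathbb P_v$. Marton's inequality [17] states that, under a product measure with $n$ factors, two sets at Hamming distance at least $u$ have probabilities whose product is at most $e^{-u^2/n}$. For a set $A$ of matrices, let $A^+$ contain the matrices that differ from some element of $A$ in at most $\varepsilon n$ rows. Then either $\mathbb P_v(A)$ or $1-\mathbb P_v(A^+)$ is at most $e^{-\varepsilon^2n/2}$. In both cases,

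$$\mathbb P_v'(A)\le\mathbb P_v(A^+)+e^{-\varepsilon^2n/3}.$$

Differing in at most $\varepsilon n$ rows is a closed relation. For such a relation, Strassen's theorem [18] turns the last inequality into a coupling under which the relation fails with probability at most $e^{-\varepsilon^2n/3}$. Apply the coupling independently in each class, and take a union bound over the classes. This proves the first condition of Definition 5.1 with Gaussian clean rows. ∎

### A.8. Proofs of Corollary 5.5 and Proposition 5.6

*Corollary 5.5.* If $\alpha>\alpha^*(\beta)$, choose a minimizing $p$ in (1). For large $s$, condition (5) holds with $\gamma=1/100$ and $\delta=1/s$. Theorem 5.2 gives $\mathcal L\le0.16$.

If $\alpha<\alpha^*(\beta)$, then $\alpha<2$. The integer $p=\lceil1/(\alpha-1)\rceil$ satisfies $1+1/p\le\alpha$, so (1) forces $\beta<2p(2-\alpha)$. Theorem 5.4(i) applies. When $\mathcal L<1/4$, the triangle inequality shows that $K^{-1}\sum_k\|\widehat\Sigma_k-I\|_F^2$ is below $1/4$ under $\mathbb Q_0$ and above $1/4$ for the spiked instances. ∎

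*Proposition 5.6(a).* Put $t=\varepsilon^{-1/2}$. Maximize $n^{-1}\sum_i\min\{(u^\top y_{ki})^2,t\}$ over $s$-sparse unit vectors $u$. The sets $\{z:|u^\top z|>b\}$ form a class of VC dimension $O(s\ln q)$. The criterion is therefore uniformly within $2\varepsilon t$ of its clean expectation. That expectation is at most $1+(u^\top v_k)^2$, and it is at least $2-4/t$ at $u=v_k$. Comparing the maximizer with $v_k$ proves the claim. ∎

*Proposition 5.6(b).* We pool the diagonal thresholding of [19]. On half of the rows, average each coordinate's second moment over all classes, and let $\widehat S$ contain the $s$ largest averages. Truncate as in Appendix A.2. The bias of each second moment is then $O(R^2/\sqrt{nK})$, and Hoeffding's inequality bounds all pooled errors by $\gamma/s$. Hence

$$\frac1K\sum_k\sum_{a\notin\widehat S}(V_k)_{aa}\le2\gamma.$$

Since $(V_k)_{ab}^2\le(V_k)_{aa}(V_k)_{bb}$, the entries outside $\widehat S\times\widehat S$ contribute at most $4\gamma$ to the loss.

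On the other half of the rows, the matrix Bernstein inequality shows that each sample second-moment matrix on $\widehat S$ has operator error at most $\gamma$. Subtract $I$ and project in Frobenius norm onto $\{U\succeq0:\operatorname{tr}U\le1\}$. This convex set contains $(V_k)_{\widehat S\widehat S}$ and has nuclear diameter at most two. The projection therefore has squared error at most $2\gamma$. ∎
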